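\documentclass[a4paper,11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{On a short proof for the dividend problem with random funding and exponential claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a classical risk process with exponential claims. Dividends may be paid at any time before ruin, while capital can be raised, at a proportional cost, only at the jump times of an independent Poisson process. Strini and Thonhauser proved that a strategy with one funding level and one dividend barrier is optimal. We give a short proof of their theorem. Read downwards from the barrier, the Hamilton--Jacobi--Bellman equation becomes an initial value problem in which neither level appears. One sign argument gives concavity, and the barrier is the only zero of an increasing function. The construction is the same for all cost factors $\phi\geq1$.
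\end{abstract}

\section{Introduction and preliminary considerations}

\subsection{Overview}

This note concerns an insurer who pays dividends out of a compound Poisson surplus and who meets investors at the jump times of a second Poisson process, of intensity $\beta\geq0$. At such a time any amount of capital can be raised, at a price of $\phi\geq1$ per unit. The aim is to maximize the expected discounted dividends, net of funding costs, until ruin.

With $\beta=0$ this is the classical problem of Gerber \cite{Gerb}; see also Azcue \& Muler \cite{AzMu} and Schmidli \cite{Schm}. Capital that is available at all times is studied by Kulenko \& Schmidli \cite{KuSchm} and, with optional bankruptcy, in recent work of Loeffen \& Palmowski \cite{LoPa}, among others. Poissonian funding appears in a diffusion model of Hugonnier et al.\ \cite{HuMM} and, without dividends, in the risk model of Zhang et al.\ \cite{ZhChYa}.

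The present problem was posed by Strini \& Thonhauser \cite{StTh}, who solved it for exponential claims. It is optimal to pay dividends at a barrier $b^*$ and to refill the surplus to a level $a^*\leq b^*$ whenever an investor arrives. Their central result, \cite[Theorem~1]{StTh}, provides levels that satisfy two smooth fit conditions and lead to a concave solution of the Hamilton--Jacobi--Bellman (HJB) equation. Their proof is the only one we know of. It computes the value of a general pair $(a,b)$ from five linear equations and determines $b-a$. It then finds $a$ by means of the limit of a large explicit expression as $a\to\infty$, and obtains concavity from a case analysis of the coefficients. The cases of $\phi=1$ and of large $\phi$ need separate arguments.

We avoid these computations. For a concave function $g$, the funding term of the HJB equation is $\beta\int_x^\infty(g'-\phi)^+$, which does not mention $a$. Measuring the surplus downwards from the barrier removes $b$ as well. What remains is one initial value problem with known data. The existence of a smooth concave solution follows from Lemma~\ref{lem:local}, Lemma~\ref{lem:mono} and Proposition~\ref{prop:hjb}, which never solve this problem explicitly. No result of \cite{StTh} is used.

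The tools are familiar. Removing an exponential convolution with the operator $\frac{d}{dx}+\alpha$ is classical in ruin theory. In diffusion models it is well known that smooth fit fixes the value at the barrier, see Gerber \& Shiu \cite{GeSh}, and that one can solve the equation from the barrier downwards, see D\'ecamps et al.\ \cite{DMRV} and \cite{HuMM}. Sign arguments like that of Lemma~\ref{lem:mono} go back at least to Shreve et al.\ \cite{Shre}. The form of the strategy is due to \cite{StTh}, and the verification argument is the standard one, also used there. Our contribution is the reduction of the problem with two free boundaries to the system \eqref{eq:ivp}.

The rest of this section fixes the model. Section~\ref{sec:sol} solves the HJB equation, Section~\ref{sec:ver} proves optimality, and Section~\ref{sec:num} recovers the explicit form of the solution and the numerical example of \cite{StTh}.

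\subsection{The model}

Fix $c,\lambda,\alpha,\delta>0$, $\beta\geq0$ and $\phi\geq1$. Let $N$ and $B$ be Poisson processes with intensities $\lambda$ and $\beta$, and let the claims $Y_1,Y_2,\dots$ be exponential with parameter $\alpha$. All of these are independent. We use the completed filtration generated by $N$, $B$ and the claims that have occurred.

A strategy consists of the cumulated dividends $L$ and the funding heights $f$. The process $L$ is adapted, nondecreasing and left-continuous with $L_0=0$, and $f$ is previsible and nonnegative. For initial capital $x\geq0$, the surplus and the time of ruin are
\[
X_t=x+ct-\sum_{i=1}^{N_t}Y_i-L_t+\int_0^tf_s\,dB_s,\qquad
\tau=\inf\{t\geq0:X_t<0\}.
\]
Integrals from $0$ to $T$ are taken over $[0,T)$ for $dL$ and over $(0,T]$ for $dB$. A strategy is \emph{admissible} if dividends do not cause ruin and $\E_x\int_0^\tau e^{-\delta t}(dL_t+\phi f_t\,dB_t)<\infty$.

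\subsection{Value function and HJB equation}

The value function is the supremum, over admissible strategies, of their performance:
\[
V(x)=\sup_{(L,f)}\E_x\left[\int_0^\tau e^{-\delta t}\,dL_t-\phi\int_0^\tau e^{-\delta t}f_t\,dB_t\right].
\]
For $g\in C^1[0,\infty)$ and $f\geq0$ put
\begin{align*}
\cI g(x)&=\int_0^xg(y)\,\alpha e^{-\alpha(x-y)}\,dy,\qquad
\cM g(x)=\sup_{f\geq0}\{g(x+f)-g(x)-\phi f\},\\
\cA^fg(x)&=cg'(x)-(\lambda+\delta)g(x)+\lambda\cI g(x)+\beta\bigl(g(x+f)-g(x)-\phi f\bigr),\\
\cH g&=\sup_{f\geq0}\cA^fg=cg'-(\lambda+\delta)g+\lambda\cI g+\beta\cM g.
\end{align*}
The HJB equation is
\begin{equation}\label{eq:hjb}
\max\{\cH g(x),\,1-g'(x)\}=0,\qquad x\geq0.
\end{equation}

For $0\leq a\leq b$, the \emph{band strategy} $(a,b)$ pays $(x-b)^+$ at once, then pays at rate $c$ while the surplus equals $b$, and uses $f_t=(a-X_{t-})^+$. It is admissible, since the dividend rate and $f$ are bounded. We write $V(x;a,b)$ for its performance. The associated equation is
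\begin{equation}\label{eq:band}
\cA^{(a-x)^+}g(x)=0\quad(0\leq x\leq b),\qquad g'(x)=1\quad(x\geq b).
\end{equation}
This is the system from which $V(\cdot\,;a,b)$ is computed in \cite{StTh}. Theorem~\ref{thm:ver} will confirm that any $C^1$ solution of \eqref{eq:band} equals $V(\cdot\,;a,b)$.

The following lemma removes both the supremum and the convolution. Throughout,
\[
\kappa=c\alpha-\lambda-\delta.
\]

\begin{lemma}\label{lem:local}
Let $g\in C^2[0,\infty)$ be concave with $g'(x)=1$ for large $x$, and let $a=\min\{x\geq0:g'(x)\leq\phi\}$. Then the supremum in $\cM g(x)$ is attained at $f=(a-x)^+$, and
\begin{align}
\cM g(x)&=\int_x^\infty(g'(y)-\phi)^+\,dy,\label{eq:M}\\
(\cH g)'+\alpha\cH g&=cg''+\kappa g'-\alpha\delta g+\beta\bigl(\alpha\cM g-(g'-\phi)^+\bigr).\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
We have $g(x+f)-g(x)-\phi f=\int_x^{x+f}(g'(y)-\phi)\,dy$. The integrand is positive for $y<a$ and nonpositive for $y\geq a$. This gives the maximizer and \eqref{eq:M}. Equation \eqref{eq:local} follows from $(\cM g)'=-(g'-\phi)^+$ and $(\cI g)'+\alpha\cI g=\alpha g$.
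\end{proof}

\section{Solution of the HJB equation}\label{sec:sol}

\subsection{The case in which no reserve is kept}

\begin{lemma}\label{lem:deg}
If $(\lambda+\delta)^2\geq c\alpha\lambda$, then $g(x)=x+c/(\lambda+\delta)$ solves \eqref{eq:hjb}, and it solves \eqref{eq:band} with $a=b=0$.
\end{lemma}

\begin{proof}
Here $g'=1$, $\cM g=0$ and $\cH g(0)=0$. By \eqref{eq:local},
\[
(\cH g)'+\alpha\cH g=\kappa-\alpha\delta g\leq\kappa-\alpha\delta g(0)=\frac{c\alpha\lambda-(\lambda+\delta)^2}{\lambda+\delta}\leq0.
\]
So $e^{\alpha x}\cH g(x)$ is nonincreasing, and $\cH g\leq0$.
\end{proof}

For the rest of this section we assume
\begin{equation}\label{eq:ass}
(\lambda+\delta)^2<c\alpha\lambda.
\end{equation}

\subsection{An initial value problem}

We want the right-hand side of \eqref{eq:local} to vanish below a barrier $b$ at which $g'(b)=1$ and $g''(b)=0$. This forces $g(b)=\kappa/(\alpha\delta)$. Thinking of $v(z)$, $w(z)$, $m(z)$ as the values of $g$, $g'$, $\cM g$ at $b-z$, we therefore \emph{define} $(v,w,m)$ by
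\begin{equation}\label{eq:ivp}
\begin{aligned}
v'&=-w,& v(0)&=\kappa/(\alpha\delta),\\
cw'&=\kappa w-\alpha\delta v+\beta\bigl(\alpha m-(w-\phi)^+\bigr),\qquad& w(0)&=1,\\
m'&=(w-\phi)^+,& m(0)&=0.
\end{aligned}
\end{equation}
The right-hand side is globally Lipschitz, so there is a unique $C^1$ solution on $[0,\infty)$.

\begin{lemma}\label{lem:mono}
We have $w'(0)=0$ and $w'(z)>0$ for all $z>0$.
\end{lemma}

\begin{proof}
The initial values give $w'(0)=0$, because $\phi\geq1$. Let $z\geq0$ be any zero of $w'$. Since $y\mapsto(y-\phi)^+$ is Lipschitz, $(w-\phi)^+$ also has derivative $0$ at $z$. Hence the second equation can be differentiated at $z$, and
\[
cw''(z)=\alpha\delta w(z)+\alpha\beta(w(z)-\phi)^+.
\]
In particular $w''(0)>0$, so $w'>0$ immediately to the right of $0$. Suppose that $w'$ has a first positive zero $z$. Then $w(z)>1$, so $w''(z)>0$. Thus $w'<0$ immediately to the left of $z$, a contradiction.
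\end{proof}

It remains to decide where the surplus level $0$ lies. The condition there is $\cH g(0)=0$, and $\cI g(0)=0$, so we consider
\[
\Phi=cw-(\lambda+\delta)v+\beta m.
\]
By \eqref{eq:ass} and Lemma~\ref{lem:mono},
\[
\Phi(0)=\frac{(\lambda+\delta)^2-c\alpha\lambda}{\alpha\delta}<0,\qquad
\Phi'=cw'+(\lambda+\delta)w+\beta(w-\phi)^+\geq\lambda+\delta.
\]
Hence $\Phi$ has exactly one zero $b^*$, and $b^*>0$.

\subsection{The resulting strategy}

From now on let
\begin{equation}\label{eq:g}
g(x)=\begin{cases}v(b^*-x),&0\leq x\leq b^*,\\ v(0)+x-b^*,&x>b^*,\end{cases}
\qquad a^*=\min\{x\geq0:g'(x)\leq\phi\}.
\end{equation}

\begin{proposition}\label{prop:hjb}
Assume \eqref{eq:ass}. For every $\phi\geq1$, the function $g$ is a positive and concave $C^2$ solution of \eqref{eq:hjb}, with $g'>1$ on $[0,b^*)$ and $g''(b^*)=0$. Moreover $a^*\leq b^*$, and $g$ solves \eqref{eq:band} for $(a^*,b^*)$.
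\end{proposition}

\begin{proof}
On $[0,b^*]$ we have $g'(x)=w(b^*-x)$ and $g''(x)=-w'(b^*-x)$. By Lemma~\ref{lem:mono}, $g$ is therefore $C^2$ and concave on $[0,\infty)$, with $g'>1$ on $[0,b^*)$, $g'(b^*)=1$ and $g''(b^*)=0$. In particular $a^*\leq b^*$.

By \eqref{eq:M}, $\cM g(x)=m(b^*-x)$ on $[0,b^*]$, and $\cM g=0$ beyond $b^*$. Hence $\cH g(0)=\Phi(b^*)=0$, while \eqref{eq:local} and \eqref{eq:ivp} give
\[
(\cH g)'(x)+\alpha\cH g(x)=-\alpha\delta\,(x-b^*)^+,\qquad x\geq0.
\]
So $\cH g=0$ on $[0,b^*]$ and $\cH g<0$ on $(b^*,\infty)$. This proves \eqref{eq:hjb}. With the maximizer from Lemma~\ref{lem:local}, it also proves \eqref{eq:band}. Finally, $g$ is increasing and $(\lambda+\delta)g(0)=cw(b^*)+\beta m(b^*)>0$.
\end{proof}

The HJB equation is now solved. We still have to say for which $\phi$ the level $a^*$ lies strictly between $0$ and $b^*$.

\subsubsection{Extreme positions of the funding level}

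The answer is stated in terms of the problem without funding. Let $S_1<0<S_2$ be the roots of $cS^2+\kappa S-\alpha\delta$. This polynomial equals $\alpha\lambda>0$ at $-\alpha$, so $S_1>-\alpha$. Put
\[
h(x)=(S_1+\alpha)e^{S_1x}-(S_2+\alpha)e^{S_2x},\qquad
\tilde b=\frac{1}{S_1-S_2}\ln\frac{S_2^2(S_2+\alpha)}{S_1^2(S_1+\alpha)}.
\]
Since $h'(0)/h(0)=\alpha+S_1+S_2=(\lambda+\delta)/c$, we have
\begin{equation}\label{eq:h}
ch''+\kappa h'-\alpha\delta h=0,\qquad ch'(0)=(\lambda+\delta)h(0).
\end{equation}
The number $\tilde b$ is the zero of the strictly decreasing function $h''$. By \eqref{eq:h}, $c^2h''(0)=(S_2-S_1)\bigl(c\alpha\lambda-(\lambda+\delta)^2\bigr)$, so \eqref{eq:ass} is equivalent to $\tilde b>0$. Let $\tilde V=h/h'(\tilde b)$ on $[0,\tilde b]$, continued with slope $1$. This is the classical solution, written $\tilde V(\cdot\,;\tilde b)$ in \cite{StTh}.

\begin{proposition}\label{prop:ext}
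Assume \eqref{eq:ass}. Then $a^*=b^*$ if and only if $\phi=1$. Further, $a^*=0$ if and only if $\phi\geq\tilde V'(0)$, and in that case $b^*=\tilde b$ and $g=\tilde V$.
\end{proposition}

\begin{proof}
The first claim holds because $g'>1$ on $[0,b^*)$ and $g'(b^*)=1$.

For the second, mark the objects constructed with $\beta=0$ by the index $0$. On $[0,b_0^*]$ the function $g_0$ satisfies both relations in \eqref{eq:h}, so it is a multiple of $h$. From $g_0'(b_0^*)=1$ and $g_0''(b_0^*)=0$ we get $b_0^*=\tilde b$ and $g_0=\tilde V$.

Now $a^*=0$ means $w(b^*)\leq\phi$. In that case $w\leq\phi$ and $m=0$ on $[0,b^*]$, so there $\beta$ drops out of \eqref{eq:ivp} and of $\Phi$. By uniqueness, the two solutions of \eqref{eq:ivp} agree on $[0,b^*]$, and $\Phi_0(b^*)=0$. Thus $b^*=\tilde b$, $g=\tilde V$ and $\tilde V'(0)\leq\phi$. Conversely, if $w_0(\tilde b)=\tilde V'(0)\leq\phi$, the same argument with the two solutions exchanged gives $g=\tilde V$, and so $a^*=0$.
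\end{proof}

\subsubsection{The case of intermediate costs}

We arrive at \cite[Theorem~1]{StTh}.

\begin{theorem}[Strini \& Thonhauser]\label{thm:main}
Let $\tilde b>0$ and $1<\phi<\tilde V'(0)$. Then $0<a^*<b^*$, and $V(\cdot\,;a^*,b^*)$ is a twice continuously differentiable and concave solution of \eqref{eq:hjb}. It satisfies the smooth fit conditions
\[
V'(a^*;a^*,b^*)=\phi,\qquad V''(b^*;a^*,b^*)=0.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ext} gives $0<a^*<b^*$, and hence $g'(a^*)=\phi$. Proposition~\ref{prop:hjb} gives the other properties for $g$. Since $g$ solves \eqref{eq:band}, it equals $V(\cdot\,;a^*,b^*)$ by Theorem~\ref{thm:ver}(ii) below, whose proof does not use this section.
\end{proof}

\begin{remark}
The proof in \cite{StTh} leaves room for several pairs of levels with smooth fit. There is only one. Under the assumptions of Theorem~\ref{thm:main}, let $u\in C^1$ solve \eqref{eq:band} for some $0<a<b$, with $u'(a)=\phi$ and $u''(b-)=0$. Put $n(x)=\mathbf 1_{\{x<a\}}\int_x^a(u'-\phi)$ and apply $\frac{d}{dx}+\alpha$ to \eqref{eq:band} on either side of $a$. We find that $z\mapsto(u,u',n)(b-z)$ solves \eqref{eq:ivp} with $(w-\phi)^+$ replaced by $(w-\phi)\mathbf 1_{\{z>b-a\}}$. In particular $w_0(b-a)=u'(a)=\phi$. By Lemma~\ref{lem:mono}, $w=w_0$ on $[0,b-a]$ and $w>\phi$ afterwards. So $(v,w,m)$ solves the same linear system, and the two triples agree on $[0,b]$. At $x=0$, equation \eqref{eq:band} now reads $\Phi(b)=0$. Hence $b=b^*$, $u=g$ and $a=a^*$.
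\end{remark}

\section{Verification}\label{sec:ver}

We use the compensation formula, see Br\'emaud \cite[Chapter~VIII]{Brem}. If $T_i$ are the jump times of a Poisson process of intensity $r$, carrying independent marks $Z_i$ with law $\nu$, then
\[
\E\sum_iK(T_i,Z_i)=r\,\E\int_0^\infty\!\!\int K(s,y)\,\nu(dy)\,ds
\]
for every previsible $K$ that is nonnegative or makes the right-hand side absolutely convergent.

\begin{theorem}\label{thm:ver}
Let $u\in C^1[0,\infty)$ have a bounded derivative.
\begin{enumerate}
\item[(i)] If $u\geq0$ and $u$ solves \eqref{eq:hjb}, then $u\geq V$.
\item[(ii)] If $u$ solves \eqref{eq:band} for some $0\leq a\leq b$, then $u=V(\cdot\,;a,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $u=0$ on $(-\infty,0)$. Fix an admissible strategy and $t>0$, and put $T=t\wedge\tau$. The paths of $X$ have finite variation on $[0,T]$ and are nonnegative before $T$. The change of variables formula gives
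\begin{align*}
e^{-\delta T}u(X_T)-u(x)={}&\int_0^Te^{-\delta s}(cu'-\delta u)(X_{s-})\,ds-D_T\\
&+\sum_{0<s\leq T}e^{-\delta s}\bigl(u(X_s)-u(X_{s-})\bigr),
\end{align*}
where, with $L^c$ the continuous part of $L$,
\[
D_T=\int_0^Te^{-\delta s}u'(X_s)\,dL^c_s+\sum_{0\leq s<T}e^{-\delta s}\bigl(u(X_s)-u(X_{s+})\bigr).
\]
As $L$ is left-continuous, the jumps $X_s-X_{s-}$ come from $N$ or from $B$, and almost surely never from both. The compensation formula applies to each kind. Indeed, $u$ is Lipschitz on $[0,\infty)$, the surplus up to time $T$ is at most $x+ct+\int_0^Tf_s\,dB_s$, and $\E_x\int_0^T\beta f_s\,ds=\E_x\int_0^Tf_s\,dB_s$ is finite by admissibility. We obtain
\begin{equation}\label{eq:dynkin}
\begin{aligned}
u(x)={}&\E_x\left[D_T-\phi\int_0^Te^{-\delta s}f_s\,dB_s\right]\\
&+\E_x\bigl[e^{-\delta T}u(X_T)\bigr]-\E_x\int_0^Te^{-\delta s}\cA^{f_s}u(X_{s-})\,ds.
\end{aligned}
\end{equation}

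(i) Since $u'\geq1$, we have $D_T\geq\int_0^Te^{-\delta s}\,dL_s$. Since $u\geq0$ and $\cA^fu\leq\cH u\leq0$, the second line of \eqref{eq:dynkin} is nonnegative. Let $t\to\infty$, using monotone convergence for dividends and funding separately. It follows that $u(x)$ is at least the performance of the strategy.

(ii) Use the band strategy $(a,b)$. It pays dividends only where $u'=1$, so $D_T=\int_0^Te^{-\delta s}\,dL_s$. We have $X_{s-}\in[0,b]$ for $0<s\leq T$, so the last term of \eqref{eq:dynkin} vanishes by \eqref{eq:band}. Finally, $u(X_\tau)=0$ on $\{\tau<\infty\}$, so $|e^{-\delta T}u(X_T)|\leq e^{-\delta t}\max_{[0,b]}|u|$. Letting $t\to\infty$ gives $u(x)=V(x;a,b)$.
\end{proof}

\begin{corollary}
In the model with exponential claims, let $\beta\geq0$ and $\phi\geq1$. If $\tilde b>0$, then $V=V(\cdot\,;a^*,b^*)=g$, and the band strategy $(a^*,b^*)$ is optimal. Otherwise $V(x)=x+c/(\lambda+\delta)$, and the band strategy $(0,0)$ is optimal.
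\end{corollary}

\begin{proof}
If $\tilde b>0$, Proposition~\ref{prop:hjb} and Theorem~\ref{thm:ver} give $V\leq g=V(\cdot\,;a^*,b^*)\leq V$. Otherwise use Lemma~\ref{lem:deg} in place of Proposition~\ref{prop:hjb}.
\end{proof}

\section{Explicit form and numerical example}\label{sec:num}

The proofs did not need closed formulas, but these are easy to read off. In the setting of Theorem~\ref{thm:main}, the gap $\eta=b^*-a^*$ is the point at which $w$ reaches $\phi$. On $[0,\eta]$, system \eqref{eq:ivp} gives $cw''=\kappa w'+\alpha\delta w$, so
\[
w(z)=\frac{S_2e^{-S_1z}-S_1e^{-S_2z}}{S_2-S_1}.
\]
Beyond $\eta$ it gives $cw''=(\kappa-\beta)w'+\alpha(\delta+\beta)w-\alpha\beta\phi$, so
\[
w(\eta+s)=\frac{\beta\phi}{\beta+\delta}+C_1e^{-R_1s}+C_2e^{-R_2s},\qquad s\geq0.
\]
Here $R_1<0<R_2$ are the roots of $cR^2+(\kappa-\beta)R-\alpha(\delta+\beta)$, and $C_1,C_2$ are fixed by the continuity of $w$ and $w'$ at $\eta$. One integration shows that $V$ is a linear combination of $e^{R_1x}$, $e^{R_2x}$, $x$ and $1$ on $[0,a^*]$, and of $e^{S_1x}$ and $e^{S_2x}$ on $[a^*,b^*]$. This is the form found in \cite{StTh}.

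The example of that paper has $c=\alpha=\phi=1.5$, $\lambda=1$, $\beta=2$ and $\delta=0.02$. Then $V(b^*)=v(0)=41$, and
\begin{align*}
w(z)&\approx0.027328\,e^{0.843705z}+0.972672\,e^{-0.023705z},\qquad z\leq\eta\approx3.678,\\
w(\eta+s)&\approx1.48515+0.17918\,e^{1.18759s}-0.16433\,e^{-1.70092s}.
\end{align*}
The function $s\mapsto\Phi(\eta+s)$ vanishes at $a^*\approx3.175$, so $b^*\approx6.853$. This agrees with the values $3.1746$ and $6.8526$ reported in \cite{StTh}.

\begin{thebibliography}{99}

\bibitem{AzMu} P.~Azcue and N.~Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15 (2005), 261--308.

\bibitem{Brem} P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, New York, 1981.

\bibitem{DMRV} J.-P.~D\'ecamps, T.~Mariotti, J.-C.~Rochet and S.~Villeneuve. Free cash flow, issuance costs, and stock prices. \emph{J. Finance} 66 (2011), 1501--1544.

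\bibitem{Gerb} H.~U.~Gerber. Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitt. Verein. Schweiz. Versicherungsmath.} 69 (1969), 185--228.

\bibitem{GeSh} H.~U.~Gerber and E.~S.~W.~Shiu. Optimal dividends: analysis with Brownian motion. \emph{N. Am. Actuar. J.} 8(1) (2004), 1--20.

\bibitem{HuMM} J.~Hugonnier, S.~Malamud and E.~Morellec. Capital supply uncertainty, cash holdings, and investment. \emph{Rev. Financ. Stud.} 28 (2015), 391--445.

\bibitem{KuSchm} N.~Kulenko and H.~Schmidli. Optimal dividend strategies in a Cram\'er--Lundberg model with capital injections. \emph{Insurance Math. Econom.} 43 (2008), 270--278.

\bibitem{LoPa} R.~Loeffen and Z.~Palmowski. Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. Preprint, arXiv:2612.48233.

\bibitem{Schm} H.~Schmidli. \emph{Stochastic Control in Insurance}. Springer, London, 2008.

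\bibitem{Shre} S.~E.~Shreve, J.~P.~Lehoczky and D.~P.~Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.} 22 (1984), 55--75.

\bibitem{StTh} J.~A.~Strini and S.~Thonhauser. On a dividend problem with random funding. arXiv:1901.06309, 2019.

\bibitem{ZhChYa} Z.~Zhang, E.~C.~K.~Cheung and H.~Yang. On the compound Poisson risk model with periodic capital injections. \emph{ASTIN Bull.} 48 (2018), 435--477.

\end{thebibliography}

\end{document}
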